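# The Auxiliary Problem Method for Pseudomonotone Operators: Only Compact Trajectories Obstruct Weak Convergence in Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auxiliary problem method, with the quadratic auxiliary function, for a solvable variational inequality in a Hilbert space. The operator is set-valued, pseudomonotone, norm-to-weak upper semicontinuous and bounded on bounded sets, with convex weakly compact values. Its domain is a convex set whose interior meets the feasible set. The step sizes have infinite sum, and the lengths of the unprojected steps are square summable. No compactness and no continuity for weakly convergent sequences is assumed.

We prove that either the iterates converge in norm to a solution, or they approach a norm-compact set weakly, outside a set of indices of uniform density zero. Density is weighted by the lengths of the unprojected steps. The compact set is a single solution or the closure of a nonconstant recurrent trajectory of the associated differential inclusion. Consequently, every run converges to a solution, in norm or weakly in density, if and only if there is no nonconstant recurrent trajectory with precompact range.

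## §1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $T$ be a set-valued operator. We consider the problem

$$(P1)\qquad \text{find } x^*\in C,\ y^*\in T(x^*)\ \text{ such that }\ \langle y^*,z-x^*\rangle\ge 0,\quad\forall z\in C.$$

With the auxiliary function $M=\frac12\|\cdot\|^2$, Cohen's auxiliary problem principle [6] gives the following method.

**Algorithm 1.** Given $x_k\in C$, choose $\varepsilon_k>0$ and $y_k\in T(x_k)$, and put $x_{k+1}=P_C(x_k-\varepsilon_ky_k)$.

El Farouq [10] proved convergence of the auxiliary problem method for pseudomonotone operators under the pseudo-Dunn property or strong pseudomonotonicity. The starting point of the present paper is [15], which treats set-valued operators in reflexive spaces. There, [15, Theorem 3.4] uses the pseudo-Dunn property and weak-to-strong upper semicontinuity, and [15, Theorem 3.10] uses $\alpha$-strong pseudomonotonicity. Bello Cruz and Iusem [2] treat paramonotone operators in finite dimensions. All these conditions are sufficient ones. We ask what actually prevents convergence when none of them is imposed.

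For linear contractions, the model answer is the Jacobs–de Leeuw–Glicksberg theorem [11, Chapter 2]: an orbit is the sum of a compact orbit and a part that tends weakly to zero in density. For monotone operators there are the structure theorem of Dafermos and Slemrod for precompact orbits [8], Bruck's convergence criterion [4], the ergodic theorems of Baillon [1] and Bruck [5], and the weak almost periodicity results of Ruess and Summers [12]. These results rest on monotonicity or nonexpansiveness, which pseudomonotone dynamics lack.

We prove a theorem of Jacobs–de Leeuw–Glicksberg type for pseudomonotone operators (Theorem 5.1), under Assumption 1 and the step conditions of §2. It gives a necessary and sufficient condition for weak convergence in density, and this condition involves $T$ only on norm-compact sets (Corollary 5.2). The main step is Theorem 4.4, which shows that the ergodic statistical limits of the method have norm-compact support. We know of no earlier result of this kind for pseudomonotone operators. We do not treat nonquadratic $M$ or rates, and we do not classify the motion on the compact set.

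Several ideas are borrowed. The use of invariant measures follows the approach of Benaïm and Schreiber [3]. The barycenter argument in Lemma 3.2 is the proper quasimonotonicity of Daniilidis and Hadjisavvas [9]. Lemma 3.4 adapts a perturbation device found in [13] and [15]. The two cases of §4 are modeled on the Brodskii–Milman notion of a diametral set.

## §2 Preliminaries

In this section we fix the assumptions and compare two motions by advancing them alternately. We write $B(p,r)$ for a closed ball, $N_C$ for the normal cone, and $S$ for the solution set of $(P1)$.

**Assumption 1.**

(i) $T$ is defined on a convex set $D\supset C$, and $C\cap\operatorname{int}D\ne\emptyset$. For example, $C$ is arbitrary if $D=H$.

(ii) $T$ has nonempty convex weakly compact values, is norm-to-weak u.s.c., and is bounded on bounded sets.

(iii) $T$ is pseudomonotone: if $w\in T(z)$ and $y\in T(x)$, then $\langle w,x-z\rangle\ge0$ implies $\langle y,x-z\rangle\ge0$.

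(iv) $S\neq\emptyset$.

Assumption 1 is in force throughout, and we fix $c\in S$. By contraposition, (iii) also holds with both inequalities strict. By (ii), we have the following stability property.

(U) If $\langle y,x-z\rangle>a$ for all $y\in T(x)$, then the same holds for all pairs $(x',z')\in D\times H$ near $(x,z)$. The same is true with $<$ in place of $>$.

We use the existence theorem and the Minty lemma for pseudomonotone operators in the following form.

**Proposition 2.1** [14]. *The variational inequality for $T$ has a solution on every nonempty bounded closed convex subset of $C$. Moreover, $e\in C$ belongs to $S$ if and only if $\langle w,e-z\rangle\le0$ for all $z\in C$ and $w\in T(z)$. In particular, $S$ is closed.*

Put $\omega_k=\varepsilon_k\|y_k\|$. A *run* is a sequence generated by Algorithm 1 with

$$\sum_k\varepsilon_k=\infty,\qquad \sum_k\omega_k^2<\infty .$$

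The second sum is called its *error*. For $z\in C$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\varepsilon_k\langle y_k,x_k-z\rangle+\omega_k^2. \tag{1}$$

Thus the distance from a run to each solution converges. Under the hypotheses of [15, Theorem 3.10], namely linear growth of $T$, $\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^2<\infty$, inequality (1) bounds the iterates, so they form a run. Likewise, the steps $\varepsilon_k=1/(n+k)$ with $n$ large give runs of arbitrarily small error from any point of $C$.

Let $\varrho=\lim\|x_k-c\|$. If $x_{k_n}\rightharpoonup e$, then

$$\lim_n\|x_{k_n}-q\|^2=\varrho^2-\|e-c\|^2+\|e-q\|^2,\qquad\forall q\in H. \tag{2}$$

Suppose that a solution $x^*$ is a weak cluster point. Taking $q=x^*$ in (2), we see that every weak cluster point $e$ satisfies

$$\|e-c\|^2=\|x^*-c\|^2+\|e-x^*\|^2. \tag{3}$$

A *trajectory* is a locally Lipschitz curve $z:[0,\infty)\to C$ with $-\dot z\in T(z)+N_C(z)$ a.e. More generally, a continuous curve $u:I\to C$, where $I=[0,\infty)$ or $\mathbb R$, is an *orbit* if there is a continuous nondecreasing surjection $a:I\to I$ such that $z=u\circ a$ is locally Lipschitz and

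$$-\dot z\in[0,1]\,T(z)+N_C(z)\quad\text{a.e.} \tag{4}$$

An orbit is *recurrent* if it returns arbitrarily close, in norm, to each of its points at arbitrarily late times.

If $z\in C$ and $w\in T(z)$, then $\|u-z\|$ is nonincreasing on every interval on which $\langle w,u-z\rangle\ge0$. In particular, the distance from an orbit to a solution is nonincreasing.

If a run or a trajectory converges in norm to $e$, then $e\in S$. Otherwise Proposition 2.1 and (U) give $z\in C$ and $a>0$ with $\langle y,x-z\rangle>a$ for all $x$ near $e$ and $y\in T(x)$. This contradicts (1) or its continuous analogue.

**Lemma 2.2.** *Let $\{x_k\}$ be a run, and let $z$ be a run or a trajectory. From any two starting times they can be advanced, one at a time, until at least one of the two times tends to infinity. Their squared distance never exceeds its initial value plus the sum of the $\omega^2$ of the discrete steps taken.*

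Proof : If $\langle y_k,x_k-z\rangle\ge0$, advance $x$ by one step. Otherwise advance $z$, by one step or continuously, as long as $\langle y_k,z-x_k\rangle>0$. During that time $\langle w,z-x_k\rangle>0$ for all $w\in T(z)$. The bound follows from (1). □

**Proposition 2.3.** *A trajectory starts from every point of $C$.*

Proof : Take runs $z^n$ from that point with steps $1/(n+k)$, and interpolate them linearly in the time $\sum\varepsilon_k$. For large $n$ they are uniformly bounded and uniformly Lipschitz, and their errors tend to zero.

Fix $\tau>0$. We claim that $\bigcup_nz^n[0,\tau]$ is precompact. Otherwise, along a subsequence, there are $\eta$-separated points $p_n\in z^n[0,\tau]$. By Lemma 2.2, of any two of these arcs with large indices, one lies within $\eta/4$ of the other. Among $N$ such arcs, one therefore passes within $\eta/4$ of at least $N/2$ of the points $p_n$. For large $N$ this contradicts the uniform bound on their lengths.

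Hence a subsequence converges locally uniformly to a curve $z$, and the piecewise constant selections converge weakly in $L^2_{\rm loc}$ to a function $y$. By Mazur's lemma and Assumption 1(ii), $y(t)\in T(z(t))$ a.e. Summing (1) and passing to the limit gives

$$\|z(t')-q\|^2\le\|z(t)-q\|^2-2\int_t^{t'}\langle y,z-q\rangle,\qquad\forall\, t<t',\ q\in C .$$

Differentiation yields $-\dot z-y\in N_C(z)$ a.e. □

**Lemma 2.4.** *Let $z\in C$ and $w\in T(z)$. No nonconstant recurrent orbit lies in the half-space $\{\langle w,\cdot-z\rangle>0\}$.*

Proof : Suppose that a recurrent orbit $u$ lies there. Then $\|u-z\|$ is nonincreasing, hence constant. Fix $t$, and let $m=\frac12(z+u(t))$ and $w'\in T(m)$. We have $\langle w',u(t)-m\rangle=\langle w',m-z\rangle>0$, so $\|u-m\|$ is nonincreasing near $t$. On the other hand,

$$\|u(t')-m\|^2=\tfrac12\|u(t')-z\|^2+\tfrac12\|u(t')-u(t)\|^2-\tfrac14\|u(t)-z\|^2 .$$

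Thus $u$ is constant just to the right of $t$. Since $t$ is arbitrary, $u$ is constant. □

**Corollary 2.5.** *Let $\Omega$ be the closure of the range of a recurrent trajectory $z$. Every run satisfies*

$$\operatorname{dist}(x_k,\Omega)^2\le\|x_j-z(0)\|^2+\sum_{i\ge j}\omega_i^2,\qquad\forall\,k\ge j .$$

Proof : A constant trajectory is a solution, and then (1) applies. Otherwise use the procedure of Lemma 2.2. If the run stopped at $x_k$, a tail of $z$ would lie in $\{\langle y_k,\cdot-x_k\rangle>0\}$, contrary to Lemma 2.4. □

## §3 Comparison Results Without Monotonicity

In the first part of this section we move several orbits at once, each with its own clock. Then we show that the statistical limits of a run are solutions or recurrent orbits.

Given orbits $u_1,\dots,u_n$, a *forward path* is a continuous curve of times $(t_1,\dots,t_n)$ whose coordinates are nondecreasing and whose sum tends to $\infty$. A *backward path* has nonincreasing coordinates. It continues until their sum tends to $-\infty$ or one of them reaches the left end of its interval.

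Parametrized by the sum of their coordinates, paths are $1$-Lipschitz, so we may pass to limits by the Arzelà–Ascoli theorem. Two monotone curves sharing a coordinate can be merged into one: wherever that coordinate rests, we perform their remaining motions in succession.

**Lemma 3.1.** *Let $F$ be of class $C^1$ on $H^n$. Suppose that for each $x\in C^n$ there are $i$, $\lambda\ge0$ and $m\in C$ with*

$$\nabla_iF(x)=\lambda(x_i-m),\qquad \langle y,x_i-m\rangle\ge0\quad\forall y\in T(x_i).$$

*From any initial times there is a forward path on which $F(u_1(t_1),\dots,u_n(t_n))$ never exceeds its initial value. There is also a backward path on which it never falls below that value.*

Proof : We may assume that the orbits satisfy (4). Fix $\eta>0$. At any configuration, choose $i$ as in the hypothesis. By (U) and the continuity of $\nabla F$, the derivative of $F$ in $t_i$ is at most $\eta$ a.e. nearby.

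Hence a monotone curve on which $F$ exceeds its initial value by at most $\eta$ times the elapsed parameter can always be prolonged. A maximal such curve is a forward path. Now let $\eta\to0$. The backward case is the same. □

**Lemma 3.2.** *The following paths exist from any initial times.*

(a) *If the orbits are the vertices of a finite tree, a forward path on which no edge is longer than it was initially.*

(b) *For three orbits, a backward path on which none of the three distances is smaller than it was initially.*

(c) *For any number of orbits, a backward path on which the sum of the squared mutual distances is never smaller than it was initially.*

Proof : Let $d_{ij}$ denote the initial distances.

(a) Put $F=\sum\exp\big(b(\|x_i-x_j\|^2-d_{ij}^2)\big)$, summed over the edges, where $b>0$. By pseudomonotonicity, the condition "$\langle y,x_i-x_j\rangle\ge0$ for all $y\in T(x_i)$" fails for at most one endpoint $i$ of each edge. A tree has fewer edges than vertices, so some vertex $i$ satisfies this condition for all its neighbors $j$. Moreover, $\nabla_iF=\lambda(x_i-m)$ with $\lambda\ge0$ and $m$ a convex combination of those neighbors. Apply Lemma 3.1 and let $b\to\infty$.

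(c) Let $m=\sum p_ix_i$ with $p_i>0$ and $\sum p_i=1$, and let $w\in T(m)$. For some $i$ we have $\langle w,x_i-m\rangle\ge0$, and therefore $\langle y,x_i-m\rangle\ge0$ for all $y\in T(x_i)$. Equal weights give the hypothesis of Lemma 3.1 for the sum of the squared distances.

(b) Put $F=-\sum_{i<j}\exp\big(-b(\|x_i-x_j\|^2-d_{ij}^2)\big)$. Then $\nabla_iF=\sum_{j\neq i}Q_{ij}(x_i-x_j)$ with $Q_{ij}=Q_{ji}>0$. For $\{i,j,k\}=\{1,2,3\}$, take weights $p_k$ proportional to $1/Q_{ij}$. Then $Q_{ij}$ is proportional to $p_ip_j$, so each $\nabla_iF$ is a positive multiple of $x_i-\sum p_jx_j$. Argue as in (c), and let $b\to\infty$. □

**Lemma 3.3.** *Let $z,u$ be orbits, with $u$ defined on $\mathbb R$. Let $(t,s_1,s_2)$ follow a forward path on which $\|z(t)-u(s_i)\|\le r$ for $i=1,2$. If initially $\|z(t)-u(s)\|\le r$ for all $s$ between $s_1$ and $s_2$, then this holds at every moment. The same is true for backward paths, with $\ge r$ in place of $\le r$.*

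Proof : Suppose that at some moment $\|z(t)-u(s)\|>r$ for an intermediate $s$. By Lemma 3.2(c), there is a backward path from $(t,s)$ on which the distance stays above $r$. Merge it with the given path, reversed.

The new coordinate cannot meet $s_1$ or $s_2$. Thus it stays bounded, and it is still between them when the initial configuration is reached. This is a contradiction. For the second assertion, use Lemma 3.2(a). □

Now fix a run with $\sum\omega_k=\infty$. Interpolate it linearly, so that $x(\ell)=x_k$ at $\ell=\sum_{i<k}\omega_i$, and put $x(\ell)=x_0$ for $\ell<0$.

The closed convex hull of the iterates is separable and weakly compact. Its weak topology has a metric $d_w$, and its weak and norm Borel sets coincide. The $1$-Lipschitz curves from $\mathbb R$ into this hull form a compact metrizable space under pointwise weak convergence. Let $\mathcal L$ be the set of limits of the translates $x(\ell+\cdot)$ as $\ell\to\infty$. It is nonempty, compact and invariant under translations.

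**Lemma 3.4.** *If the constant curve $e$ belongs to $\mathcal L$, then $e\in S$.*

Proof : Suppose not. Choose $z\in C$ and $w\in T(z)$ with $\langle w,e-z\rangle>0$. At $m=\frac12(z+e)$, every $w'\in T(m)$ satisfies $\langle w',e-m\rangle>0$. By (U) and Assumption 1(i), there are $a>0$ and a ball $B(z',\rho)\subset D$, with $z'\in C$ and $\rho>0$, such that

$$\langle w',e-q\rangle\ge a,\qquad\forall q\in B(z',\rho),\ w'\in T(q). \tag{5}$$

There are intervals of indices, of total weight tending to infinity, on which $d_w(x_k,e)\to0$ uniformly. Summing (1) over them, we find iterates $\xi_n\rightharpoonup e$ and unit vectors $v_n$, each a positive multiple of an element of $T(\xi_n)$, with $\limsup\langle v_n,\xi_n-z'\rangle\le0$.

For each $q\in B(z',\rho)$, (5) and pseudomonotonicity give $\langle v_n,\xi_n-q\rangle\ge0$ for large $n$. Hence $\langle v_n,\xi_n-z'\rangle\to0$ and $v_n\rightharpoonup0$.

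Given $N$, choose $N$ indices successively and sufficiently late, and relabel them $1,\dots,N$. We can arrange that the point $q=z'+\frac\rho N\sum v_i$ satisfies $\langle v_i,q-\xi_i\rangle>0$ for every $i$. We can also arrange that $\bar\xi=\frac1N\sum\xi_i$ satisfies $\|\bar\xi-e\|\le K/\sqrt N$, with $K$ independent of $N$. Then $\langle w',q-\bar\xi\rangle\ge0$ for $w'\in T(q)$. Since $T$ is bounded on the ball, this contradicts (5) for large $N$. □

**Proposition 3.5.** *Let $\mathbf P$ be an ergodic translation-invariant probability measure on $\mathcal L$. Let $\Omega$ be the support, in the norm topology, of the law of $u(0)$. Then $\Omega$ consists of weak cluster points of the run and lies on a sphere with center $c$. Moreover, one of the following holds.*

(i) *$\Omega$ is a single solution.*

(ii) *Almost every $u$ is an orbit, and $\Omega$ is the closure of the range of a nonconstant recurrent trajectory.*

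Proof : The set of weak cluster points is closed, so it contains $\Omega$. Let $u=\lim x(\ell_n+\cdot)$, and let $t$ be a point of differentiability of $u$. Apply Lemma 2.2 to two copies of the run, started at $\ell_n+t$ and $\ell_m+t$. Let $m\to\infty$ and then $n\to\infty$. By (2), we obtain a forward path $(a,b)$ from $(0,0)$ on which

$$\langle u(t+a)-c,\,u(t+b)-c\rangle\ge\|u(t)-c\|^2 .$$

A first-order expansion gives $\langle\dot u(t),u(t)-c\rangle\ge0$. Thus $\|u-c\|$ is nondecreasing. By invariance and ergodicity, it equals a constant $r$ almost surely.

If $\Omega$ is a point, Lemma 3.4 gives (i). Suppose that it is not. By the ergodic theorem, almost every $u$ takes its values in $\Omega$, and the image of every half-line is dense in $\Omega$. Fix such a $u$ and a time $t$, and let $z$ be a trajectory from $u(t)$.

Apply Lemma 2.2 to $z$ and to the run started at $\ell_n+t$. In the limit, (2) gives a forward path $(a,b)$ on which

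$$\varrho^2-r^2+\|u(t+a)-z(b)\|^2\le\varrho^2-r^2 .$$

So $u(t+a)=z(b)$. If $b$ were bounded, $u$ would converge, which is impossible. If $a$ were bounded, $z$ would converge to a solution in $\Omega$, and (3) would reduce $\Omega$ to that point. Hence both coordinates tend to infinity.

It follows that $z$ is recurrent and dense in $\Omega$. Since $0\le b'\le1$, the curve $z\circ b$ satisfies (4). Concatenating these parametrizations over the intervals $[n,n+1]$ shows that $u$ is an orbit. □

**Corollary 3.6.** *If $p\in C$, $r>0$, and a trajectory eventually stays in $B(p,r)$, then $B(p,3r)$ contains a solution.*

Proof : This is clear if the trajectory converges. Otherwise there is $\eta\in(0,r)$ such that no ball of radius $\eta$ contains a tail of it. Start a run of error less than $\eta^2$ at a late point of the trajectory. In Lemma 2.2 this run cannot stop, so it stays in $B(p,2r)$.

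If $\sum\omega_k<\infty$, the run converges to a solution. Otherwise Proposition 3.5 gives either a solution or a nonconstant recurrent orbit $u$ in $B(p,2r)$. In the last case, let $(z,w)$ solve the variational inequality on $C\cap B(p,3r)$. By Lemma 2.4, $\langle w,u(t)-z\rangle=0$ for some $t$. Thus $u(t)$ is a local minimizer of $\langle w,\cdot\rangle$ on $C$, hence a global one. Therefore $z\in S$. □

## §4 Compactness Results For Statistical Limits

In this section we prove that the set $\Omega$ of Proposition 3.5(ii) is compact. After dividing all distances and times by its diameter, we may assume that $\operatorname{diam}\Omega=1$.

We work with a $\mathbf P$-typical orbit $u$. It is $1$-Lipschitz, the image of every half-line is dense in $\Omega$, and the ergodic theorem holds for the countably many events used below. Write

$$d(t,s)=\|u(t)-u(s)\|.$$

A compact interval is *wide* if its image has diameter at least $3/4$. We use two observations.

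- If the mutual distances stay bounded away from zero on a backward path of copies of $u$, then all coordinates tend to $-\infty$. Otherwise one copy would pass arbitrarily close to the limit of another.
- Each solution is equidistant from all points of $\Omega$, by recurrence, so this distance is at least $1/2$. By Corollary 3.6, no trajectory eventually stays in a ball of radius less than $1/6$ centered in $\Omega$.

Call $\Omega$ *diametral* if $\sup_{q\in\Omega}\operatorname{dist}(q,F)=1$ for every nonempty finite set $F\subset\Omega$. This then holds for all nonempty compact sets $F\subset\Omega$.

**Lemma 4.1.** *If $\Omega$ is not diametral, then it is compact.*

Proof : Choose a finite set $F\subset\Omega$ and $\epsilon\in(0,1/16)$ such that $\operatorname{dist}(q,F)<1-4\epsilon$ for all $q\in\Omega$. Enlarging $F$, we may assume that $\operatorname{diam}F>7/8$.

For every $s$ there is $t$ with $d(t,s)>1-\epsilon$. Indeed, there are pairs with this property and with arbitrarily large $s$, and Lemma 3.2(c) moves them backward.

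Fix $\rho\in(0,\epsilon/4)$. By the ergodic theorem there are $\beta>0$ and times $0<t_1<t_2<\cdots$, with $t_j\le j/\beta$, such that:

- $d(t_1,t_j)<\rho$ for all $j$;
- each arc $u[t_j,t_{j+1}]$ passes within $\epsilon$ of every point of $F$.

In particular, the intervals $[t_j,t_{j+1}]$ are wide.

Fix $t^*>t_1$ and $N$. Apply Lemma 3.2(a) to a star of copies of $u$, with center at time $t_1$ and leaves at times $t_1,\dots,t_N$. The time of the center tends to infinity, since otherwise $\Omega$ would lie in a ball of radius $\rho$. Stop when it reaches $t^*$, and let $t_j'$ be the times of the leaves. Then $d(t_j',t^*)\le\rho$.

Whenever a leaf crosses a wide interval, the center advances by at least $1/2$. Hence $t_N'\le t_{N+N_0}$, where $N_0$ depends on $t^*$ but not on $N$.

We claim that $t'_{j+1}\ge t_j'+\epsilon$. Suppose not. Put $s_1=t_j'$, and let $s_2$ be the first later time with $d(s_1,s_2)=\epsilon$. Then $s_2>t_{j+1}'$. Choose $t$ with $d(t,s_1)>1-\epsilon$, and move $(t,s_1,s_2)$ backward by Lemma 3.2(b). By Lemma 3.3, at every moment

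$$d(s_1,s_2)\ge\epsilon,\qquad d(t,s)\ge1-2\epsilon\quad\forall s\in[s_1,s_2]. \tag{6}$$

The planar curve traced by the leaves $j$ and $j+1$ satisfies $d\le2\rho<\epsilon$, so it cannot meet the curve $(s_1,s_2)$. Compare the two curves at equal sums of coordinates. At the sum $t_j'+t_{j+1}'$ we have $s_1<t_j'$, and this order persists as the sum decreases. At the sum $t_j+t_{j+1}$ we therefore have $[t_j,t_{j+1}]\subset[s_1,s_2]$. Now (6) gives $\operatorname{dist}(u(t),F)\ge1-3\epsilon$, a contradiction.

Thus the $N$ intervals $[t_j',t_j'+\rho]$ are disjoint. Letting $N\to\infty$, we see that $u$ spends a fraction of time at least $\rho\beta$, in the sense of lower density, in $B(u(t^*),2\rho)$. This bound does not depend on $t^*$, so a disjoint family of such balls has at most $1/(\rho\beta)$ members. Since $\rho$ can be arbitrarily small, $\Omega$ is totally bounded. □

It remains to exclude the diametral case. We shall show that a strip of almost diametral pairs of times would have to widen faster than linearly toward the past. Until Theorem 4.4, assume that $\Omega$ is diametral.

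**Constants.** Fix $p\in\Omega$, and let $V=\{t:\|u(t)-p\|<1/16\}$. By the ergodic theorem there is $\beta\in(0,1)$ with the following property. For all large $\tau$, the interval $[-2\tau,-\tau]$ contains points $v_0<\dots<v_n$ of $V$, with $n\ge\beta\tau$, such that every $[v_{i-1},v_i]$ is wide. Put

$$\kappa=9/\beta,\qquad \delta=1/100 .$$

Choose an integer $\Lambda>5\kappa^2$, and put

$$\theta=\min\{\delta/8,\ 1/(32\Lambda)\},\qquad R=\{(t,s):d(t,s)^2\ge1-\theta\delta\}.$$

The set $R$ is closed and does not meet $V\times V$.

Partition $\mathbb R$ into consecutive intervals, called *cells*, whose images have diameter exactly $\delta$. Let $\nu$ be the measure that gives each cell mass one, spread uniformly. Cells have length at least $\delta$, so $\nu(I)\le|I|/\delta$. A wide interval has $\nu$-measure at least one.

Let $E$ be the union of all intervals of length at least $L$ that miss $V$. Its density tends to zero as $L\to\infty$, by the ergodic theorem. Fix $L$ so that

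$$\nu\big(E\cap[-4\kappa^2\tau,0]\big)<\frac{\beta\tau}{8\Lambda}\qquad\text{for all large }\tau. \tag{13}$$

Finally, fix an integer $W_0\ge\max\{16,L/\delta\}$.

**The strip.** For $P=(t,s)\in R$, let $I(P)$ be the component of $\{s':(t,s')\in R\}$ containing $s$. Let $J(P)$ be the component of $\{t':(t',s)\in R\}$ containing $t$. These are compact intervals.

Let $\eta=\theta\delta/(W_0+2)^2$. Since $\Omega$ is diametral, we can choose $s_0<\dots<s_{W_0}$ with all mutual values of $d^2$ above $1-\eta$. We can then choose $t$ with $d(t,\cdot)^2>1-\eta$ on $[s_0,s_{W_0}]$.

Move these times backward by Lemma 3.2(c). Since $d\le1$, every pair stays in $R$. Let $\Gamma\subset R$ be the curve traced by $(t,s_0)$. Both its coordinates tend to $-\infty$. By Lemma 3.3,

$$\nu(I(P))\ge W_0,\qquad\forall P\in\Gamma. \tag{14}$$

We regard $t$ as the abscissa and $s$ as the height, and order $\Gamma$ by increasing coordinates. Comparing monotone curves at equal values of $t+s$ gives the following fact.

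(X) Let $P$ precede $P'$ on $\Gamma$. Suppose that a forward path avoids $\Gamma$ and starts weakly to the left of $P$, at a height between those of $P$ and $P'$. Then it reaches the height of $P'$ weakly to the left of $P'$.

**Lemma 4.2.** *The left endpoint $\alpha(P)$ of $J(P)$ is nondecreasing along $\Gamma$. Moreover, $|s|\le\kappa|t|$ and $|t|\le\kappa|s|$ at all sufficiently remote points of $\Gamma$.*

Proof : Suppose that $P=(t,s)$ precedes $P'$ and that $\alpha(P')<\alpha(P)$. Choose $(t'',s)\notin R$ with $\alpha(P')<t''<\alpha(P)$. Lemma 3.2(a) gives a forward path from this point that stays outside $R$. By (X), it reaches the height of $P'$ at an abscissa in $J(P')$, a contradiction.

Next, let $(t_*,s_*)$ be the last point of $\Gamma$, and let $(t,s)\in\Gamma$ be remote. Choose $t_0\in V\cap[2t,t]$ and points $v_0<\dots<v_n$ in $[s,s/2]$ as above, with $n\ge\beta|s|/2$. There is a forward path from $(t_0,v_0)$ on which $d\le1/8$. By (X), it reaches height $s_*$ at an abscissa at most $t_*$.

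Its abscissa increases by at least $1/2$ during each of the $n$ wide intervals. Hence $t_*+2|t|\ge\beta|s|/4$, which gives $|s|\le\kappa|t|$. The other inequality is symmetric. □

**Lemma 4.3.** *Let $W\ge16$ be an integer, and let $P=(t,s)\in\Gamma$. Let $A\times B\subset R$ be a rectangle with $A\subset J(P)$ and $s\in B$. Suppose that $\nu(A)\ge W/2$ and that $B$ is the union of $4\Lambda W$ consecutive wide intervals. Then $\nu(I(P_0))\ge\Lambda W$ for every $P_0\in\Gamma$ whose abscissa $t^0$ is less than $\alpha(P)$.*

Proof : We first record an estimate. Suppose that

$$\|z-q_0\|\le\theta+\theta\delta,\qquad \|z-q\|\le1-\theta+\theta\delta,\qquad\|q-q_0\|^2\ge1-\theta\delta. \tag{15}$$

Then

$$\|z-(1-\theta)q_0-\theta q\|^2=(1-\theta)\|z-q_0\|^2+\theta\|z-q\|^2-\theta(1-\theta)\|q-q_0\|^2\le6\theta^2\delta .$$

Hence, for fixed $z$ and $q_0$, two points $q$ satisfying (15) are at distance at most $2\sqrt{6\delta}<1/2$.

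*Step 1: a moving polygon.* Enlarge $I(P_0)$ slightly to an interval $[a,b]$ with $(t^0,a),(t^0,b)\notin R$. Subdivide it at the endpoints of the cells, as $a=s_0^0<\dots<s_n^0=b$. We may arrange that

$$n\le\nu(I(P_0))+3 .$$

For $0\le j\le n$, let $z_j$ be a trajectory from $(1-\theta)u(t^0)+\theta u(s_j^0)$. Form a tree by joining $z_j$ to $z_{j+1}$ and attaching to each $z_j$ two copies of $u$. The times $t_j$ and $s_j$ of these copies start at $t^0$ and $s_j^0$.

Apply Lemma 3.2(a), and write $z_j$ also for the current position of that trajectory. At every moment,

$$\|z_j-z_{j+1}\|\le\theta\delta,\qquad\|z_j-u(t_j)\|\le\theta\, d(t^0,s_j^0),\qquad\|z_j-u(s_j)\|\le(1-\theta)\,d(t^0,s_j^0).$$

Consider the planar polygon with vertices $(t_j,s_j)$. Its two endpoints never enter $R$, by the triangle inequality. By Lemma 3.3, all $t'$ between $t_j$ and $t_{j+1}$, and all $s'$ between $s_j$ and $s_{j+1}$, satisfy

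$$\|z_j-u(t')\|\le\theta+\theta\delta,\qquad\|z_j-u(s')\|\le1-\theta+\theta\delta. \tag{16}$$

*Step 2: all $t_j$ tend to infinity.* Suppose that one of them is bounded. Since $d(t_j,t_{j+1})\le3\theta$, all of them are bounded. By the second observation at the start of this section, the time of each $z_j$ is bounded as well. So some $s_j$ tends to infinity.

Let $z$ and $q_0$ be the limits of $z_j$ and $u(t_j)$. Then $\|z-q_0\|\le\theta$ and $\Omega\subset B(z,1-\theta)$. Since $\Omega$ is diametral, it contains two points $q$ that satisfy (15) and are more than $1/2$ apart. This is impossible.

*Step 3: the polygon sweeps the rectangle.* Let $Q\in A\times B$ be the point whose abscissa bisects $\nu(A)$ and whose height separates the wide intervals of $B$ into two equal groups. Join $Q$ to infinity inside $R$: move within the rectangle to height $s$, then along $J(P)$ to $P$, and then backward along $\Gamma$.

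Consider the loop formed by the initial polygon, a late polygon, and the tracks of the two endpoints. The curve from $Q$ misses the tracks, which lie outside $R$. It misses the late polygon by Step 2. It crosses the initial polygon once, from right to left, within $\{t^0\}\times I(P_0)$. The loop therefore has winding number $\pm1$ about $Q$. Hence at some moment the polygon passes through $Q$.

*Step 4: counting sides.* At that moment, follow the polygon from $Q$ until it first meets the boundary of $A\times B$.

If it meets the top or the bottom, its height crosses $2\Lambda W$ wide intervals. By (16) and the estimate following (15), no such crossing takes place on a single side. Thus $n\ge2\Lambda W$.

If it meets the left or the right edge, its abscissa crosses at least $W/4-2\ge W/8$ whole cells. During each crossing it visits two sides $j,j'$ at abscissas whose images are $\delta$ apart. By (16),

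$$\theta\delta\,|j-j'|\ge\|z_j-z_{j'}\|\ge\delta-4\theta\ge\delta/2 .$$

The crossings occur in succession, so $n\ge W/(16\theta)\ge2\Lambda W$.

In both cases $\nu(I(P_0))\ge2\Lambda W-3\ge\Lambda W$. □

**Theorem 4.4.** *Under Assumption 1, the set $\Omega$ of Proposition 3.5 is norm-compact.*

Proof : By Lemma 4.1, it suffices to exclude the diametral case. Let $\Gamma_\tau$ be the part of $\Gamma$ on which both coordinates are at most $-\tau$. We prove the following for all $\tau\ge\tau_0$ and all integers $W\ge W_0$, with $\tau_0$ independent of $W$:

$$\nu(J)\ge W\text{ on }\Gamma_\tau\quad\Longrightarrow\quad W\le\tau\ \text{ and }\ \nu(I)\ge\Lambda W\text{ on }\Gamma_{5\kappa^2\tau}. \tag{17}$$

Take points $v_0<\dots<v_n$ of $V$ in $[-2\kappa\tau,-\kappa\tau]$, with $n\ge\beta\tau$ and wide intervals between them. Put $m=4\Lambda W$. For $0\le i\le n/m$, choose $P_i\in\Gamma$ at height $v_{im}$. By Lemma 4.2, the part of $\Gamma$ at heights in $[-2\kappa\tau,-\kappa\tau]$ has abscissas in $[-2\kappa^2\tau,-\tau]$.

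Each $J(P_i)$ misses $V$ and has length at least $\delta W\ge L$. Since $V$ meets both $[-4\kappa^2\tau,-2\kappa^2\tau]$ and $[-\tau,0]$, we get

$$J(P_i)\subset E\cap[-4\kappa^2\tau,0].$$

By (13), $W\le\tau$.

Suppose that $\nu[\alpha(P_{i-1}),\alpha(P_i)]\ge W/2$ for every $1\le i\le n/m$. Then the initial subintervals of measure $W/2$ of the $J(P_i)$ do not overlap. There are at least $n/m$ of them, so their total measure is at least $\beta\tau/(8\Lambda)$. This contradicts (13).

Hence $\nu[\alpha(P_{i-1}),\alpha(P_i)]<W/2$ for some $i\geq 1$. Let $A$ be the interval of measure $W/2$ starting at $\alpha(P_i)$, and let $B=[v_{(i-1)m},v_{im}]$. Since $\alpha$ is nondecreasing, $J(P)\supset A$ for every $P\in\Gamma$ between $P_{i-1}$ and $P_i$. Thus $A\times B\subset R$, and Lemma 4.3 proves (17).

The set $R$ is symmetric, so the same argument proves (17) with $I$ and $J$ interchanged. Starting from (14) and alternating the two implications, we obtain

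$$\Lambda^kW_0\le(5\kappa^2)^k\tau_0,\qquad\forall k\ge0 .$$

This is impossible, because $\Lambda>5\kappa^2$. □

## §5 Convergence Results Without Compactness

We now return to Algorithm 1. If $\sum\omega_k=\infty$, we say that a run *converges weakly in density* to a set $\Omega$ when, for every weakly open set $U\supset\Omega$,

$$\frac{\sum_{m\le k<n,\ x_k\notin U}\omega_k}{\sum_{m\le k<n}\omega_k}\longrightarrow0\qquad\text{as }\sum_{m\le k<n}\omega_k\to\infty,\ \text{uniformly in }m .$$

**Theorem 5.1.** *Under Assumption 1, let $\{x_k\}$ be generated by Algorithm 1 with $\sum\varepsilon_k=\infty$ and $\sum\omega_k^2<\infty$.*

*If $\sum\omega_k<\infty$, then $\{x_k\}$ converges in norm to a solution. Otherwise, the set $\Omega$ of its weak cluster points nearest to $c$ is nonempty and norm-compact, and $\{x_k\}$ converges weakly in density to $\Omega$. In this case exactly one of the following holds.*

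(i) *$\Omega=\{x^*\}$ with $x^*\in S$. Then also*
$$\frac{\sum_{k<n}\omega_kx_k}{\sum_{k<n}\omega_k}\rightharpoonup x^* .$$

(ii) *$\Omega$ is the closure of the range of a nonconstant recurrent trajectory, and no weak cluster point of $\{x_k\}$ is a solution.*

Proof : The first assertion follows from $\|x_{k+1}-x_k\|\le\omega_k$. Suppose that $\sum\omega_k=\infty$. Choose an ergodic measure on $\mathcal L$, and let $\Omega'$ be its set from Proposition 3.5. By Theorem 4.4, $\Omega'$ is compact. It lies on a sphere with center $c$ and some radius $r$, and it is the closure of the range of a recurrent trajectory $z$, possibly constant.

Apply Corollary 2.5, and let $j\to\infty$ along a subsequence with $x_j\rightharpoonup z(0)$. By (2),

$$\limsup_k\operatorname{dist}(x_k,\Omega')^2\le\varrho^2-r^2 .$$

Let $e$ be any weak cluster point. Since $\Omega'$ is compact, another application of (2) gives

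$$\operatorname{dist}(e,\Omega')^2\le\|e-c\|^2-r^2 .$$

Hence $\Omega'$ is exactly the set $\Omega$ of weak cluster points nearest to $c$. In particular, it is the same for all ergodic measures.

By ergodic decomposition, the continuous function $u\mapsto d_w(u(0),\Omega)$ has integral zero for every invariant probability measure on $\mathcal L$. Now take time intervals whose lengths tend to infinity. Every limit of the empirical measures of $x(\ell+\cdot)$ over these intervals is an invariant measure on $\mathcal L$. So the averages of $d_w(x(\ell),\Omega)$ over these intervals tend to zero. Since $\omega_k\to0$, this proves weak convergence in density. If $\Omega$ is a point, convergence of the means follows from the boundedness of the run.

Finally, if a solution $x^*$ is a weak cluster point, then (3) shows that $\Omega=\{x^*\}$. Together with Proposition 3.5, this gives the alternative. □

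In particular, a single subsequence converging weakly to a solution forces the whole run to converge to it, in norm or weakly in density.

**Corollary 5.2.** *Under Assumption 1, the following are equivalent.*

(a) *Every run converges to a solution, either in norm or weakly in density.*

(b) *Every run has a subsequence converging weakly to a solution.*

(c) *The inclusion $-\dot z\in T(z)+N_C(z)$ has no nonconstant recurrent trajectory with norm-precompact range.*

Proof : Theorem 5.1 shows that (c) implies (a), and (a) clearly implies (b).

Suppose that (c) fails, and let $\Omega$ be the closure of the range of such a trajectory $z$. The distance from $z$ to each solution is constant and positive, so the compact set $\Omega$ misses the closed set $S$. Choose $0<\eta<\operatorname{dist}(\Omega,S)$. By Corollary 2.5, a run from $z(0)$ of error less than $\eta^2$ stays in $\Omega+B(0,\eta)$. This set is weakly closed and misses $S$. Hence (b) fails. □

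The next result uses the property behind cutting-plane methods [7]. It holds for paramonotone, strictly pseudomonotone and $\alpha$-strongly pseudomonotone operators, and for operators with the pseudo-Dunn property.

**Corollary 5.3.** *Under Assumption 1, suppose that for some $c\in S$,*

$$x\in C,\quad y\in T(x),\quad\langle y,x-c\rangle=0\qquad\Longrightarrow\qquad x\in S .$$

*Then every run converges to a solution, either in norm or weakly in density.*

Proof : On a recurrent trajectory, $\|z-c\|$ is constant. Write $-\dot z=y+n$ with $y\in T(z)$ and $n\in N_C(z)$. The numbers $\langle y,z-c\rangle$ and $\langle n,z-c\rangle$ are nonnegative and have sum zero a.e. Hence $z(t)\in S$ for a.e. $t$, and $z$ is constant. Apply Corollary 5.2. □

We conclude with an example showing that the words "in density" cannot be removed from Theorem 5.1 or Corollary 5.2, even for linear operators.

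**Example 5.4.** Let $\sigma$ be the Cantor measure on $[1,2]$, and regard the complex space $L^2(\sigma)$ as a real Hilbert space $H$. Put $C=D=H$ and $(Tf)(\lambda)=i\lambda f(\lambda)$. Then $S=\{0\}$. Since $\sigma$ has no atoms, Wiener's theorem shows that no nonzero trajectory has precompact range. Thus condition (c) holds.

Take $x_0=1$ and put $\tau_k=\sum_{j<k}\varepsilon_j$. If $\sum\varepsilon_j^2$ is small, then

$$x_k(\lambda)=\prod_{j<k}(1-i\varepsilon_j\lambda)$$

is close to $e^{-i\lambda\tau_k}$, uniformly in $k$ and $\lambda$. The Fourier transform of $\sigma$ does not vanish at infinity, while $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$. Hence $\int x_k\,d\sigma$ does not tend to zero. The run converges weakly in density to $0$, but it does not converge weakly.
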